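# The Ground-State Capacity of Hopfield Networks and Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Hopfield networks and Boltzmann machines represent binary data through a quadratic energy. Any $n$ patterns in $\{\pm1\}^n$ can be made global minima of a nonconstant energy of this form. The energy has about $n^2/2$ parameters, and simulations indicate that more than $1.5n$ random patterns can be made local minima. It is therefore natural to expect that optimized weights can also hold substantially more than $n$ global minima. We prove that they cannot: the ground-state capacity for uniformly random patterns is $(1+o(1))n$. Above this load, every quadratic energy leaves the average pattern short of the ground state by a relative gap of at least $n^{-o(1)}$. As a consequence, the maximum likelihood estimator of a fully visible Boltzmann machine, fitted to uniform data, comes into existence at one sample per unit, as in the Gaussian model. The proof uses a second moment argument to build a locally Gibbs distribution that reproduces the sample correlations, and then amplifies those correlations by flipping spins.

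## 1 Introduction

A Hopfield network [Hop82] and a fully visible Boltzmann machine [AHS85] are both specified by a function

$$f(x)=x^\top Wx+b^\top x,\qquad x\in\{\pm1\}^n, \tag{1}$$

where $W$ is symmetric with zero diagonal. The energy is $-f$, so the *ground states* are the maximizers of $f$. They are the states on which the distribution proportional to $e^{\beta f}$ concentrates as $\beta\to\infty$.

How many random patterns can be ground states at once when the weights are chosen in the best possible way? How many samples are needed before maximum likelihood training has a finite solution? These two questions have the same answer. If a nonconstant $f$ is maximal at every sample, then adding multiples of $f$ to the model raises the likelihood forever.

The difficulty is that each pattern must beat all $2^n$ of its perturbations. An impossibility result therefore needs a lower bound on the maximum of every quadratic function, including functions designed after seeing the data.

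This paper determines the threshold to first order. Its contributions are the following.

- We show that $m\ge n+n/(\log n)^{1/8}$ random patterns cannot all be ground states of a nonconstant quadratic energy, and we quantify the failure. The classical projection rule is thus asymptotically optimal among all learning rules. See Section 3.
- We obtain the phase transition for existence of the Boltzmann machine maximum likelihood estimator on uniform data. It occurs at sampling ratio $\delta:=m/n=1$. See Section 4.
- We give a method for placing a random correlation matrix in the interior of the marginal polytope, even when its smallest eigenvalue tends to zero. Section 3.1 outlines it.

### 1.1 Prior Works

The projection rule [PGD86, KS87] stores up to about $n$ patterns as ground states. Odlyzko [Odl88] proved that for $(1-o(1))n$ random patterns it creates no other ground states, apart from sign reversals. In the opposite direction, Cover's count [Cov65], applied to one neuron, limits storage as strict local minima to $(2+o(1))n$ patterns; see also [Gar88]. To our knowledge, no published upper bound for ground states improves on the constant $2$. The bound of $n$ in [AS85] concerns worst-case pattern sets and does not apply to random ones. Hillar, Sohl-Dickstein and Koepsell [HSK12] ask for the exact capacity with optimal symmetric weights when patterns need only be local minima. Their experiments place it between $1.5n$ and $1.7n$. We answer the corresponding question for global minima.

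In an exponential family, the maximum likelihood estimator exists exactly when the empirical moments lie in the interior of the marginal polytope [Bar78, FR12]. Sample-size thresholds are known for Gaussian models [Buh93], logistic regression [CS20], and several discrete families, including independent spins [BBS22]. We know of no earlier sharp threshold for the fully connected Ising family.

Our proof draws on several existing ideas. The second moment computation is related to those for symmetric perceptrons [APZ19] and orthogonally invariant spin glasses [BS16]. The expectation that a high-temperature spin glass has the covariance of a matching Gaussian model comes from TAP theory [PP95, OW01]. Our treatment of single-spin residuals is close to that of Chatterjee [Cha07]. Lemma 2 is the Gaussian sign rounding of Grothendieck and Krivine; see [Nes98].

### Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The $N(0,\tau^2)$ density is $\varphi_\tau$, and $\varphi=\varphi_1$. The letters $c,C$ denote positive absolute constants that may change between lines. An event holds *with high probability* (w.h.p.) if its probability tends to one. A quantity is $n^{-\omega(1)}$ if it is eventually smaller than every fixed power of $1/n$.

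## 2 Problem Formulation

### 2.1 Data Model

The patterns $\xi^1,\dots,\xi^m$ are independent and uniform on $\{\pm1\}^n$. They form the columns of an $n\times m$ matrix $X$, whose rows we denote by $r_1,\dots,r_n$. The sample correlation matrix $S=XX^\top/m$ has unit diagonal.

### 2.2 Asymptotic Regime

We let $n\to\infty$ along an arbitrary sequence $m=m(n)$. The results cover every fixed ratio $\delta\ne1$, as well as ratios that approach $1$ slowly.

### 2.3 Storage and Learning

Let $\mathcal F_n$ be the linear space of functions of the form (1). Each $f\in\mathcal F_n$ has mean zero on the cube, so $\max f>0$ unless $f=0$. We say that a nonzero $f\in\mathcal F_n$ *stores* the patterns if $f(\xi^\mu)=\max f$ for all $\mu$. It stores them *exclusively* if it has no other maximizer.

The log-likelihood of the Boltzmann machine is

$$\ell(f)=\frac1m\sum_{\mu=1}^m f(\xi^\mu)-\log\sum_{x\in\{\pm1\}^n}e^{f(x)} . \tag{2}$$

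A maximum likelihood estimator (MLE) is a maximizer of $\ell$ over $\mathcal F_n$.

## 3 Asymptotics for Ground-State Storage

**Theorem 1.** *There is an absolute constant $C_0$ such that the following holds with $\gamma_n=\exp(-C_0(\log n)^{7/8})$.*

1. *If $m\le n$, every set of $m$ patterns can be stored. If $m\le n-10n/\log n$, then w.h.p. the random patterns can be stored exclusively.*
2. *If $m\ge n+n/(\log n)^{1/8}$, then w.h.p.*

$$\frac1m\sum_{\mu=1}^m f(\xi^\mu)\le(1-\gamma_n)\max_{x\in\{\pm1\}^n}f(x)\qquad\text{for all } f\in\mathcal F_n. \tag{3}$$

*In particular, in the second case no nonzero $f$ stores the patterns.*

Part 1 is classical, and part 2 is the new result. Together they show that the capacity is $(1+o(1))n$ whether or not spurious ground states are allowed. Inequality (3) places no restriction on the size, rank or sparsity of the weights.

### 3.1 Proof Sketch

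The full proof is in the appendix. It has three steps.

**Passing to Correlation Matrices.** One extra spin absorbs the linear term of $f$. The left side of (3) then becomes $\langle W,S\rangle$. Put

$$\Lambda(W)=\max_{x\in\{\pm1\}^n}x^\top Wx .$$

Every random vector $y$ on the cube satisfies $\Lambda(W)\ge\langle W,\mathbb E\,yy^\top\rangle$. It therefore suffices to find a single $y$ whose correlations are those of $S$, multiplied by a factor slightly larger than one. The next lemma lets us tolerate errors that are small in operator norm.

**Lemma 2.** *If $W$ and $E$ are symmetric with zero diagonal, then $|\langle W,E\rangle|\le2\|E\|\,\Lambda(W)$.*

**Replacing the Sample by a Gibbs Distribution.** The empirical distribution has correlation matrix $S$, but each of its spins is determined by the others. We replace it with a distribution that has nearly the same correlations and whose spins remain random given the others. Define

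$$L=\log n,\qquad \varepsilon=\tfrac12L^{-1/8},\qquad \tau=e^{-L^{0.95}},\qquad \Sigma=(1-\tau^2)S+\tau^2I,\qquad J=\Sigma^{-1}.$$

For the Ising weight $\exp(-x^\top Jx/2)$, the local field and the conditional mean of spin $i$ are

$$h_i(x)=-\sum_{j\ne i}J_{ij}x_j,\qquad u_i(x)=\tanh h_i(x).$$

Writing $x^{i\to s}$ for $x$ with coordinate $i$ set to $s$, the conditional expectation over spin $i$ is

$$P_ig(x)=\sum_{s=\pm1}\frac{1+s\,u_i(x)}2\,g(x^{i\to s}).$$

**Proposition 3.** *Let $K_0$ be a fixed absolute constant and suppose $(1+\varepsilon)n\le m\le K_0n$. There is a deterministic $B=\Theta(L^{1/4})$ such that, with $R=10B^{3/2}\sqrt L$, the following holds w.h.p. We have $\|J\|\le B$, and there is a distribution $\pi$ on $\{\pm1\}^n$ with*

- **(P1)** $\|\mathbb E_\pi xx^\top-\Sigma\|\le n^{-1/4}$;
- **(P2)** $\pi(\max_i|h_i|>R)\le n^{-20}$;
- **(P3)** $|\mathbb E_\pi g-\mathbb E_\pi P_ig|\le n^{-19}\|g\|_\infty$ *for every $i$ and every function $g$ on the cube.*

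To prove this, we write the Ising weight as an integral over an auxiliary Gaussian vector. The integrand factors over the independent rows of $X$. Its second moment is governed by an optimization over two scalars, whose maximum is at the uncorrelated point because $2-\sqrt2<\log2$.

**Amplifying the Correlations.** Draw $x\sim\pi$. Then draw independent spins $y_i$ with means $(1-\lambda)x_i+(\lambda+\eta)u_i(x)$. By (P2), these are valid means when $\eta\le\lambda e^{-2R}$. By (P3), this operation multiplies all correlations by $(1+\eta)^2$, up to an error of operator norm $O(\lambda^2B^2)$. We can choose $\lambda$ and $\eta$ so that the gain $\eta$ dominates every error.

## 4 Asymptotics for Maximum Likelihood

**Theorem 4.** *If $m\le n$, the MLE does not exist for any data. If $m\ge n+n/(\log n)^{1/8}$, then w.h.p. the MLE $\widehat f$ exists, is unique, and satisfies $\max\widehat f\le n^{1+o(1)}$. In particular, when $m/n\to\delta$,*

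$$\mathbb P(\text{the MLE exists})\longrightarrow\begin{cases}0,&\delta<1,\\ 1,&\delta>1.\end{cases}$$

*Proof.* Suppose that $g$ stores the patterns. For any $f$, the derivative of $\ell$ at $f$ in direction $g$ equals $\max g$ minus the mean of $g$ under the distribution proportional to $e^f$. This is positive, so $\ell$ has no maximizer. The first claim follows from Theorem 1(1).

On the event (3),

$$\ell(f)\le\frac1m\sum_\mu f(\xi^\mu)-\max f\le-\gamma_n\max f .$$

The map $f\mapsto\max f$ is continuous, positively homogeneous and positive away from zero. Hence $\ell$ tends to $-\infty$ at infinity and attains its maximum. The maximizer is unique because $\ell$ is strictly concave. Finally, $\ell(\widehat f)\ge\ell(0)=-n\log2$ gives $\max\widehat f\le n\log2/\gamma_n$. ∎

The same argument applies to every linear subspace of $\mathcal F_n$. On the event (3), the MLE therefore exists for all interaction graphs at once, including graphs selected using the data.

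## 5 Further Discussion of the Threshold

**Remark 1 (Rank is asymptotically the only obstruction).** The unrestricted Gaussian MLE exists exactly when the samples do not lie in an affine hyperplane. The Ising marginal polytope has many further faces, which come from the discreteness of the cube. Theorem 4 shows that for uniform data these faces cost only $o(n)$ further samples. Geometrically, $(1+o(1))n$ random vertices of this polytope already have their average in its interior, although its dimension is $n(n+1)/2$.

**Remark 2 (Why the constant is one).** The following heuristic is not used in the proofs. The relative entropy of $N(0,S)$ with respect to $N(0,I)$ is $-\frac12\log\det S$. By the Marchenko–Pastur law, it approaches $1/2$ per coordinate as $\delta\downarrow1$. The cube has entropy $\log2>1/2$ per coordinate. It should therefore contain exponentially many points that look typical for $N(0,S)$, for every $\delta>1$. Lemma 5 is the corresponding estimate for pairs of points.

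**Remark 3 (Local and global minima).** Theorem 1 does not determine the capacity for local minima. It does show that, w.h.p., any network holding $\delta n$ random patterns as strict local minima, with $\delta>1$, has states of lower energy than the average stored pattern.

## 6 Conclusions and Future Directions

We showed that optimal quadratic energies hold one random ground state per unit, and that maximum likelihood for Boltzmann machines becomes well posed at the same load. Three questions remain. Our transition window has width $n/(\log n)^{1/8}$, and the true window may be far narrower. For fixed $\delta>1$ we expect a constant gap in (3), whereas we prove a gap of $n^{-o(1)}$. Finally, we treat only uniform binary data. Remark 2 suggests that strongly biased spins or larger alphabets could have a threshold above the rank threshold.

# Appendix

Throughout, $n$ is sufficiently large. Besides textbook inequalities, we use three published results.

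- **(F1)** [RV09, Theorem 1.1]. Let $N\ge k$ and $t>0$. The smallest singular value of an $N\times k$ matrix of independent uniform signs is at most $t(\sqrt N-\sqrt{k-1})$ with probability at most $(Ct)^{N-k+1}+e^{-cN}$.
- **(F2)** [Ver18, Theorem 4.6.1]. For $m\ge n$, we have $\|S-I\|\le C\sqrt{n/m}$ with probability at least $1-2e^{-n}$.
- **(F3)** [Odl88]. If $m\le n-10n/\log n$, then w.h.p. the only points of $\{\pm1\}^n$ in the linear span of the patterns are $\pm\xi^1,\dots,\pm\xi^m$.

## A Proof of Theorem 1

### A.1 Storage Below the Threshold

If $m\le n$, the affine hull $V$ of the patterns is a proper affine subspace. It therefore does not contain the whole cube. On the cube, the function $-\operatorname{dist}(x,V)^2$ equals a constant plus a nonzero element of $\mathcal F_n$. Its maximizers are the points of the cube that lie in $V$.

Now let $m\le n-10n/\log n$. By (F1), the patterns are linearly independent w.h.p. Then $0\notin V$, and hence $-\xi^\mu\notin V$ for every $\mu$. By (F3), the patterns are the only points of the cube in $V$. ∎

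### A.2 Proof of Lemma 2

By scaling, assume $\|E\|=1/2$. Let $T_{ij}=\sin(\pi E_{ij}/2)$. The operator norm is submultiplicative under entrywise products, so the power series of the sine gives $\|T\|\le\sinh(\pi/4)<1$. Thus $I+T$ is a correlation matrix.

Let $y$ be the vector of signs of a sample from $N(0,I+T)$. For $i\ne j$,

$$\mathbb E\,y_iy_j=\frac2\pi\arcsin T_{ij}=E_{ij}.$$

Hence $\langle W,E\rangle=\mathbb E\,y^\top Wy\le\Lambda(W)$. The same argument applies to $-E$. ∎

### A.3 The Gap Above the Threshold

Replace each pattern $\xi^\mu$ by $s_\mu(1,\xi^\mu)$, where the $s_\mu$ are independent uniform signs. The new patterns are independent and uniform on $\{\pm1\}^{n+1}$. Each $f(x)$ is a zero-diagonal quadratic form in $\pm(1,x)$. After renaming $n+1$ as $n$, it suffices to prove that, for $m\ge(1+\varepsilon)n$, w.h.p.

$$\langle W,S\rangle\le\big(1-e^{-CL^{7/8}}\big)\Lambda(W)\quad\text{for all symmetric zero-diagonal }W. \tag{4}$$

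By (F2), there is an absolute constant $K_0$ such that $\|S-I\|\le1/4$ w.h.p. when $m\ge K_0n$. In that case Lemma 2 gives $\langle W,S\rangle=\langle W,S-I\rangle\le\Lambda(W)/2$.

We may therefore assume $m\le K_0n$. Fix data for which Proposition 3 holds, and let $N_i=x_i-u_i(x)$.

**The residuals have small correlations.** For $j\ne i$ we have $P_i(N_ix_j)=0$. Hence (P3) gives

$$|\mathbb E_\pi N_ix_j|\le2n^{-19}. \tag{5}$$

Next,

$$P_i(N_iu_j)=(1-u_i^2)\,d_{ij},\qquad d_{ij}:=\tfrac12\big(u_j(x^{i\to1})-u_j(x^{i\to-1})\big).$$

Flipping $x_i$ changes $h_j$ by $2J_{ij}x_i$. Since $|\tanh''|\le1$, Taylor's theorem gives

$$\big|d_{ij}+J_{ij}(1-u_j^2)\big|\le J_{ij}^2 .$$

Writing $N_iN_j=N_ix_j-N_iu_j$ and using (P3) again, we obtain

$$\Big|\mathbb E_\pi N_iN_j-J_{ij}\,\mathbb E_\pi\big[(1-u_i^2)(1-u_j^2)\big]\Big|\le J_{ij}^2+4n^{-19}\qquad(i\ne j).$$

Let $H$ be the off-diagonal part of $\mathbb E_\pi NN^\top$, and let $D=\operatorname{diag}(1-u_i^2)$. The off-diagonal part of $\mathbb E_\pi DJD$ has norm at most $2B$. Its difference from $H$ is symmetric, with absolute row sums at most $B^2+1$. Therefore

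$$\|H\|\le4B^2. \tag{6}$$

**Amplification.** Set $\lambda=e^{-3R}$ and $\eta=e^{-5R}$, and define

$$\bar y=(1-\lambda)x+(\lambda+\eta)u=(1+\eta)x-(\lambda+\eta)N .$$

We have $\tanh R\le1-e^{-2R}$. So if $\max_i|h_i(x)|\le R$, then

$$|\bar y_i|\le1-\lambda+\lambda(1+e^{-2R})(1-e^{-2R})\le1 .$$

For such $x$, let $y$ have conditionally independent $\pm1$ coordinates with means $\bar y_i$. For all other $x$, let $y=x$. By (P2) and (5), for $i\ne j$,

$$\mathbb E\,y_iy_j=(1+\eta)^2\,\mathbb E_\pi x_ix_j+(\lambda+\eta)^2H_{ij}+O(n^{-19}).$$

Combining this with (P1) and (6) gives

$$\mathbb E\,yy^\top-I=(1+\eta)^2(1-\tau^2)(S-I)+E,\qquad \|E\|\le C\big(n^{-1/4}+\lambda^2B^2\big),$$

where $E$ is symmetric with zero diagonal. Since $R=\Theta(L^{7/8})$ and $B=\Theta(L^{1/4})$, both $\|E\|$ and $\tau^2$ are $o(\eta)$.

For every $W$ we have $\mathbb E\,y^\top Wy\le\Lambda(W)$. Lemma 2 now yields

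$$(1+\eta)^2(1-\tau^2)\langle W,S\rangle\le(1+2\|E\|)\Lambda(W).$$

Thus $\langle W,S\rangle\le(1-\eta)\Lambda(W)$, which proves (4). ∎

It remains to prove Proposition 3. From now on, $(1+\varepsilon)n\le m\le K_0n$.

## B The Second Moment Analysis

### B.1 An Auxiliary Gaussian Vector

Let $v,v'$ be independent $N(0,I_m)$ vectors, independent of $X$. Define

$$\rho=\sqrt{\frac{1-\tau^2}m},\qquad t_i=\rho\langle r_i,v\rangle,\qquad G=\{v:\|v\|_\infty\le L\},\qquad w(t)=\frac{\varphi_\tau(1-t)+\varphi_\tau(1+t)}{2\varphi(1)} .$$

Note that $\|w\|_\infty\le C/\tau=n^{o(1)}$. Given $X$, define a probability measure on pairs $(x,v)$ by

$$\pi(x,dv)=\frac1Z\,\mathbf 1_G(v)\prod_{i=1}^n\frac{\varphi_\tau(x_i-t_i)}{2\varphi(1)}\;N(0,I_m)(dv),\qquad Z=\mathbb E_v\Big[\mathbf 1_G\prod_{i=1}^nw(t_i)\Big]. \tag{7}$$

Its $x$-marginal will be the distribution in Proposition 3.

For a uniform $r\in\{\pm1\}^m$, put

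$$\kappa(v)=\mathbb E_r\,w(\rho\langle r,v\rangle),\qquad K(v,v')=\mathbb E_r\big[w(\rho\langle r,v\rangle)\,w(\rho\langle r,v'\rangle)\big],\qquad U(v)=\frac1m\sum_\mu v_\mu^4 .$$

A prime denotes evaluation at $v'$. Let $Q$ be the $2\times2$ Gram matrix of $v/\sqrt m$ and $v'/\sqrt m$, and set

$$\mathcal I(Q)=\tfrac12\big(\operatorname{tr}Q-2-\log\det Q\big).$$

The function $\mathcal I$ is convex and nonnegative, and it vanishes only at the identity.

### B.2 The Scalar Inequality

**Lemma 5.** *Every positive definite $2\times2$ matrix $Q$ satisfies*

$$\mathcal K(Q):=\frac14\sum_{x\in\{\pm1\}^2}\frac{\exp(1-x^\top Q^{-1}x/2)}{\sqrt{\det Q}}\le e^{\mathcal I(Q)} .$$

*Proof.* Let $e_\pm=(1,\pm1)/\sqrt2$, $a=e_+^\top Qe_+$ and $b=e_-^\top Qe_-$. Then $\operatorname{tr}Q=a+b$. By Cauchy–Schwarz, $e_+^\top Q^{-1}e_+\ge1/a$ and $e_-^\top Q^{-1}e_-\ge1/b$. Hence

$$\mathcal K(Q)e^{-\mathcal I(Q)}\le\frac{e^2}2F(a,b),\qquad F(a,b):=\big(e^{-1/a}+e^{-1/b}\big)e^{-(a+b)/2}.$$

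We show that $F\le2e^{-2}$. The function $F$ extends continuously to the closed quadrant and vanishes at infinity. On the boundary it is at most $e^{-\sqrt2}$, because $1/a+a/2\ge\sqrt2$.

At an interior critical point,

$$\frac{e^{-1/a}}{a^2}=\frac{e^{-1/b}}{b^2}=\frac{e^{-1/a}+e^{-1/b}}2 ,$$

which implies $a^2+b^2=2$. If $a=b$, then $a=b=1$ and $F=2e^{-2}$.

Otherwise, assume $b<a$. The function $e^{-1/t}/t^2$ is strictly decreasing for $t\ge1/2$, so $b<1/2$. In this range $e^{-b/2}\le1-b/2+b^2/8\le1-b^2/2$. Therefore

$$F(a,b)=e^{-1/a-a/2}\,\frac{e^{-b/2}}{1-b^2/2}\le e^{-\sqrt2}.$$

Finally, $e^{-\sqrt2}<2e^{-2}$ because $2-\sqrt2<\log2$. ∎

### B.3 Estimates for One Row

**Lemma 6.** *The following hold uniformly over linearly independent $v,v'\in G$.*

1. $\kappa\le1+C(1+U)/n$. *If $U\le4$ and $|Q_{11}-1|\le n^{-1/2}$, then also $\kappa\ge1-C/n$.*
2. $K^n\le\exp\big((1+\varepsilon/4)\,n\,\mathcal I(Q)+CL^4\big)$.
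3. *If $\|Q-I\|\le L^3/\sqrt n$, then $|K-\kappa\kappa'|\le n^{-2+o(1)}$.*

*Proof.* Let $c_0=\sqrt{e/(2\pi)}$. Fourier inversion gives

$$w(t)=c_0\int_{\mathbb R}\cos\theta\;e^{\mathrm i\theta t-\tau^2\theta^2/2}\,d\theta .$$

With $z_\mu=\rho(\theta_1v_\mu+\theta_2v'_\mu)$, it follows that

$$K=c_0^2\int_{\mathbb R^2}\cos\theta_1\cos\theta_2\;e^{-\tau^2\|\theta\|^2/2}\prod_\mu\cos z_\mu\;d\theta .$$

The region $\|\theta\|_\infty>L/\tau$ contributes $n^{-\omega(1)}$. Its complement has area $n^{o(1)}$, and there $|z_\mu|\le n^{-1/2+o(1)}$. On that complement, the expansion $\log\cos z=-z^2/2-z^4/12+O(z^6)$ gives

$$\prod_\mu\cos z_\mu=e^{-\sum_\mu z_\mu^2/2}\Big(1-\frac{p(\theta)}{12}+O(n^{-2+o(1)})\Big),\qquad p(\theta):=\sum_\mu z_\mu^4=\sum_{k=0}^4p_k\,\theta_1^k\theta_2^{4-k}.$$

Here $|p_k|\le6L^4/m$ and $0\le p_4\le U/m$.

Let $\widetilde Q=(1-\tau^2)Q+\tau^2I$. Denote its diagonal entries by $a,a'$ and its off-diagonal entry by $q$. Since $\widetilde Q\succeq\tau^2I$, restoring the full range of integration costs $n^{-\omega(1)}$. Thus

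$$K=c_0^2\int\cos\theta_1\cos\theta_2\;e^{-\theta^\top\widetilde Q\theta/2}\Big(1-\frac{p(\theta)}{12}\Big)d\theta+O(n^{-2+o(1)}). \tag{8}$$

The same argument in one dimension gives

$$\kappa=c_0\int\cos\theta\;e^{-a\theta^2/2}\Big(1-\frac{p_4\theta^4}{12}\Big)d\theta+O(n^{-2+o(1)}). \tag{9}$$

Without their quartic terms, the integrals in (8) and (9), including their prefactors, equal $\mathcal K(\widetilde Q)$ and

$$k_0(a):=a^{-1/2}e^{(1-1/a)/2},$$

respectively. The quartic terms always contribute at most $n^{-1+o(1)}$.

*Part 1.* The function $k_0$ increases on $(0,1]$ and attains its maximum $1$ at $a=1$. If $a\ge1/2$, the quartic term in (9) is at most $CU/n$ in absolute value. If $a<1/2$, then $k_0(a)\le k_0(1/2)<1$, and so $\kappa\le1$. This proves the upper bound. The lower bound follows from $k_0(a)=1-O((a-1)^2)$ near $a=1$.

*Part 2.* Lemma 5 and convexity give $\mathcal K(\widetilde Q)\le e^{\mathcal I(\widetilde Q)}\le e^{\mathcal I(Q)}$. If $\|Q-I\|\le1/2$, the quartic term in (8) is $O(L^4/n)$, so

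$$K\le\exp\big(\mathcal I(Q)+CL^4/n\big).$$

Otherwise $\mathcal I(Q)\ge c$, and

$$K\le\exp\big(\mathcal I(Q)+n^{-1+o(1)}\big)\le\exp\big((1+\varepsilon/4)\mathcal I(Q)\big).$$

*Part 3.* Now $|a-1|$, $|a'-1|$ and $|q|$ are all at most $n^{-1/2+o(1)}$. By (8) and (9), up to an error of $n^{-2+o(1)}$, the difference $K-\kappa\kappa'$ is the integral of

$$e^{-q\theta_1\theta_2}\Big(1-\frac{p(\theta)}{12}\Big)-1+\frac{p_4\theta_1^4+p_0\theta_2^4}{12}$$

against $c_0^2\cos\theta_1\cos\theta_2\,e^{-(a\theta_1^2+a'\theta_2^2)/2}$. Only the part that is even in $\theta_1$ contributes. This part equals

$$\Big(\frac{q^2}2-\frac{p_2}{12}\Big)\theta_1^2\theta_2^2+\frac q{12}\big(p_3\theta_1^4\theta_2^2+p_1\theta_1^2\theta_2^4\big), \tag{10}$$

plus a remainder whose integral is $O(q^4+q^2\max_k|p_k|)=O(n^{-2+o(1)})$. Moreover,

$$\int\theta^2\cos\theta\;e^{-a\theta^2/2}\,d\theta=\sqrt{2\pi}\,a^{-5/2}(a-1)\,e^{-1/(2a)}=O(n^{-1/2+o(1)}),$$

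and likewise for $a'$. The first term of (10) has coefficient $O(n^{-1+o(1)})$ and produces two such factors. The other two terms have coefficients $O(n^{-3/2+o(1)})$ and each produces one. Every contribution is therefore $O(n^{-2+o(1)})$. ∎

### B.4 Atypical Pairs

Define

$$\mathcal T=\big\{(v,v')\in G^2:\ \|Q-I\|\le L^3/\sqrt n,\ \ U\le4,\ \ U'\le4\big\}.$$

By Lemma 6, on $\mathcal T$ we have

$$0\le K,\ \kappa\kappa'\le1+C/n,\qquad |K-\kappa\kappa'|\le n^{-2+o(1)}. \tag{11}$$

Hoeffding's inequality, applied to the variables $\min(v_\mu^4,L^4)$, gives

$$\mathbb P(v\in G,\ U>4)\le e^{-2m/L^8}.$$

Combined with Bernstein's inequality for the entries of $Q$, this yields $\mathbb P(G^2\setminus\mathcal T)\le e^{-cL^6}$. Combined with Lemma 6(1) and the bound $U\le L^4$ on $G$, it also yields

$$\mathbb E\big[\kappa^k;\ v\in G'\big]\le C\,\mathbb P(v\in G')+n^{-\omega(1)}\qquad\text{for measurable }G'\subseteq G\text{ and }0\le k\le n. \tag{12}$$

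**Lemma 7.** *We have*

$$\mathbb E\big[K^n+(\kappa\kappa')^n+(\kappa\kappa')^{n-1}K;\ G^2\setminus\mathcal T\big]=n^{-\omega(1)}.$$

*Proof.* The last two terms are at most $e^{CL^4}$ on $G^2$, by Lemma 6(1) and $K\le\|w\|_\infty^2$. Their contribution is therefore negligible.

For the first term, $Q$ has the Wishart density $c_m(\det Q)^{-3/2}e^{-m\mathcal I(Q)}$ on the three-dimensional cone of positive definite matrices. Integrating over a ball of radius $m^{-1/2}$ around the identity shows that $c_m\le Cm^{3/2}$. Hence

$$\mathbb E\,e^{(m-4)\mathcal I(Q)}\le Cm^{3/2}\int(\det Q)^{1/2}e^{-2\operatorname{tr}Q}\,dQ\le Cm^{3/2}.$$

We have $(1+\varepsilon/4)^2n\le m-4$. Lemma 6(2) and Hölder's inequality with exponent $1+\varepsilon/4$ now give

$$\mathbb E\big[K^n;\ G^2\setminus\mathcal T\big]\le e^{CL^4}\cdot Cm^{3/2}\cdot e^{-c\varepsilon L^6}=n^{-\omega(1)}. \qquad ∎$$

### B.5 Isotropy of the Auxiliary Vector

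**Lemma 8.** *With high probability, $Z\ge c$ and $\|\mathbb E_\pi vv^\top-I_m\|\le n^{-1/3}$.*

*Proof.* Let $\Psi(v)$ be a scalar or matrix function. Write $|\cdot|$ for the absolute value or the Frobenius norm, as appropriate. Set

$$F=\mathbb E_v\Big[\mathbf 1_G\,\Psi\prod_iw(t_i)\Big].$$

This is a function of the independent rows $r_i$. Its Hoeffding decomposition is $F=F_0+F_1+F_2$, where

$$F_0=\mathbb E_v[\mathbf 1_G\Psi\kappa^n],\qquad F_1=\sum_{i=1}^n\Delta(r_i),\qquad \Delta(r)=\mathbb E_v\big[\mathbf 1_G\Psi\kappa^{n-1}\big(w(\rho\langle r,v\rangle)-\kappa\big)\big],$$

and $F_2$ collects the higher-order terms. The three parts are orthogonal in $L^2$.

Put $k=\kappa\kappa'$ and $\psi=\langle\Psi(v),\Psi(v')\rangle$. Independence of the rows gives $\mathbb E|F|^2=\mathbb E[\psi K^n;G^2]$, and

$$\begin{aligned}|F_0|^2&=\mathbb E[\psi\,k^n;\ G^2],\\ \mathbb E|F_1|^2&=n\,\mathbb E[\psi\,k^{n-1}(K-k);\ G^2],\\ \mathbb E|F_2|^2&=\mathbb E\big[\psi\,\big(K^n-k^n-nk^{n-1}(K-k)\big);\ G^2\big].\end{aligned}$$

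Suppose that $|\psi|\le n^3$ on $G^2$ and $|\psi|\le d$ on $\mathcal T$, where $d\ge1/n$. By (11) and Taylor's theorem, the factor multiplying $\psi$ in the last line is $O(n^2(K-k)^2)$ on $\mathcal T$. Using (11) on $\mathcal T$ and Lemma 7 off it, we obtain

$$|F_0|^2\le Cd,\qquad \mathbb E|F_1|^2\le d\,n^{-1+o(1)},\qquad \mathbb E|F_2|^2\le d\,n^{-2+o(1)}. \tag{13}$$

*The normalizing constant.* Take $\Psi=1$, so that $F=Z$. Then (13) gives $\operatorname{Var}Z\le n^{-1+o(1)}$. The event

$$\{v\in G,\ U\le4,\ |Q_{11}-1|\le n^{-1/2}\}$$

has probability at least $c$, and $\kappa^n\ge c$ on it by Lemma 6(1). Thus $\mathbb EZ\ge c$, and Chebyshev's inequality gives the first claim.

*The second moment of $v$.* Take $\Psi=vv^\top-I_m$. Then

$$\psi=\langle v,v'\rangle^2-\|v\|^2-\|v'\|^2+m,$$

so we may take $d=n^{1+o(1)}$. We bound the three parts in operator norm.

- The set $G$ and the function $\kappa$ are invariant under signed permutations. Hence $F_0$ is a multiple of $I_m$, with coefficient $\mathbb E_v[\mathbf 1_G(\|v\|^2/m-1)\kappa^n]$. Apply the first bound in (13) to the scalar function $\|v\|^2/m-1$, with $d=L^6/n$. This gives $\|F_0\|\le n^{-1/2+o(1)}$.

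- For every signed permutation $O$ we have $\Delta(Or)=O\Delta(r)O^\top$. In particular, $\Delta(\mathbf 1)$ commutes with all permutations, and so $\Delta(r)=\beta'I_m+\beta rr^\top$ for deterministic $\beta,\beta'$. Since $\Delta$ has mean zero, $\beta'=-\beta$. Thus
$$F_1=\beta(X^\top X-nI_m),\qquad \mathbb E|F_1|^2=\beta^2nm(m-1).$$
Now (13) gives $|\beta|\le n^{-3/2+o(1)}$. By (F2), $\|F_1\|\le n^{-1/2+o(1)}$ w.h.p.

- By (13) and Markov's inequality, $\|F_2\|\le|F_2|\le n^{-2/5}$ w.h.p.

Since $\mathbb E_\pi vv^\top-I_m=F/Z$, the second claim follows. ∎

## C Proof of Proposition 3

### C.1 The Marginal Distribution of the Spins

By (F1) and (F2), there is a deterministic $B=C\varepsilon^{-2}$ such that w.h.p.

$$B^{-1}I\preceq S\preceq CI,\qquad\text{and hence}\qquad B^{-1}I\preceq\Sigma\preceq CI. \tag{14}$$

In particular, $\|J\|\le B$. Deterministic statements below are made on the event where (14) and Lemma 8 hold. Expectations over $X$ are unconditional.

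Let $Y=\rho Xv+\tau g$, where $g\sim N(0,I_n)$ is independent of $v$. Given $X$, we have $Y\sim N(0,\Sigma)$. The conditional law of $v$ given $Y=x$ is $N(Ax,\Gamma)$, where

$$A=\rho X^\top J,\qquad \Gamma=I_m-A\Sigma A^\top,\qquad 0\prec\Gamma\preceq I_m .$$

Since $A^\top A=J-\tau^2J^2$ and $\tau^2B\le1/2$, we have

$$cI\preceq A^\top A\preceq BI. \tag{15}$$

Bayes' rule applied to (7) shows that

$$\pi(x)\propto e^{-x^\top Jx/2}\,\chi(x),\qquad \chi(x):=\mathbb P\big(N(Ax,\Gamma)\in G\big). \tag{16}$$

It also shows that $\pi(dv\mid x)$ is the law $N(Ax,\Gamma)$ conditioned on $G$. By a union bound over coordinates,

$$\|Ax\|_\infty\le3L/4\quad\Longrightarrow\quad\chi(x)\ge1-2me^{-L^2/32}=1-n^{-\omega(1)}. \tag{17}$$

### C.2 Typical Configurations

**Lemma 9.** *Let $\mathcal X=\{x:\|Ax\|_\infty\le L/2,\ \max_i|h_i(x)|\le R\}$. With high probability, $\pi(\mathcal X^c)\le n^{-20}$.*

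*Proof.* We treat the two conditions separately.

*The condition on $Ax$.* By (12),

$$\mathbb E_X\big[Z\,\pi(\|v\|_\infty>L/4)\big]=\mathbb E\big[\kappa^n;\ v\in G,\ \|v\|_\infty>L/4\big]=n^{-\omega(1)} .$$

Markov's inequality and $Z\ge c$ show that $\pi(\|v\|_\infty>L/4)\le n^{-40}$ w.h.p.

To transfer this bound to $Ax$, fix $x$ with $b:=\|Ax\|_\infty>L/2$. Let $\zeta\sim N(0,\Gamma)$, and define

$$\phi(s)=\mathbb P\big(\|\zeta+(1-s)Ax\|_\infty\le L/4\big),\qquad 0\le s\le1 .$$

This function is log-concave, because Gaussian measure is log-concave and the box is convex. We have $\phi(1)\ge1/2$. Looking at the largest coordinate of $Ax$ gives $\phi(0)\le e^{-b^2/8}$.

For $s=L/(2b)$, the triangle inequality gives $\phi(s)\le\chi(x)$. Therefore

$$\pi\big(\|v\|_\infty\le L/4\mid x\big)=\frac{\phi(0)}{\chi(x)}\le\frac{\phi(0)}{\phi(s)}\le\Big(\frac{\phi(0)}{\phi(1)}\Big)^s\le2e^{-L^2/32}\le\frac12 .$$

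It follows that

$$\pi(\|Ax\|_\infty>L/2)\le2\,\pi(\|v\|_\infty>L/4)\le2n^{-40}.$$

*The condition on the fields.* Let $X_{-i}$, $\Sigma_{-i}$ and $x_{-i}$ be obtained by deleting index $i$. The block inversion formula gives

$$h_i(x)=J_{ii}\langle r_i,z_i\rangle,\qquad z_i:=\rho^2X_{-i}^\top\Sigma_{-i}^{-1}x_{-i}.$$

The vector $z_i$ depends on neither $r_i$ nor $x_i$. Under (14), we have $J_{ii}\le B$ and

$$\|z_i\|^2\le\rho^2x_{-i}^\top\Sigma_{-i}^{-1}x_{-i}\le B.$$

Hence $|h_i|>R$ implies the event

$$\mathcal A_i=\big\{|\langle r_i,z_i\rangle|>10\sqrt L\,\|z_i\|\big\}.$$

We estimate $\mathbb E_X[Z\,\pi(\mathcal A_i)]$ from (7). First sum over $x_i$, which produces the factor $w(t_i)\le\|w\|_\infty$. Next average the indicator of $\mathcal A_i$ over $r_i$, which gives at most $2n^{-50}$ by Hoeffding's inequality. Finally, sum over the remaining spins and average over the remaining rows. Using (12),

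$$\mathbb E_X[Z\,\pi(\mathcal A_i)]\le2n^{-50}\,\|w\|_\infty\,\mathbb E[\kappa^{n-1};\ v\in G]\le n^{-49}.$$

A union bound and Markov's inequality give $\pi(\bigcup_i\mathcal A_i)\le n^{-40}$ w.h.p. ∎

### C.3 Verification of (P1)–(P3)

Property (P2) is contained in Lemma 9.

For (P3), partition the cube into the pairs $\{x^{i\to1},x^{i\to-1}\}$. Suppose that a pair meets $\mathcal X$. By (15), both of its points satisfy

$$\|Ax\|_\infty\le L/2+2\sqrt B\le3L/4.$$

By (16) and (17), the conditional law of $\pi$ on this pair is within $n^{-\omega(1)}$, in total variation, of the Ising conditional law that defines $P_i$. The pairs that miss $\mathcal X$ have total mass at most $n^{-20}$. Hence

$$|\mathbb E_\pi g-\mathbb E_\pi P_ig|\le\big(2n^{-20}+n^{-\omega(1)}\big)\|g\|_\infty\le n^{-19}\|g\|_\infty .$$

For (P1), compare $\mathbb E_\pi[vv^\top\mid x]$ with the unconditioned Gaussian moment $Axx^\top A^\top+\Gamma$. If $x\in\mathcal X$, they differ by $n^{-\omega(1)}$ in norm, by (17) and Cauchy–Schwarz. For every $x$, both have norm at most $n^2$. Averaging over $x$ and substituting $\Gamma=I_m-A\Sigma A^\top$ gives

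$$\Big\|\big(\mathbb E_\pi vv^\top-I_m\big)-A\big(\mathbb E_\pi xx^\top-\Sigma\big)A^\top\Big\|\le n^{-17}.$$

Lemma 8 and the lower bound in (15) now yield

$$\|\mathbb E_\pi xx^\top-\Sigma\|\le Cn^{-1/3}\le n^{-1/4}.$$

This proves Proposition 3 and completes the proofs of Theorems 1 and 4. ∎
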